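\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\D}{\mathrm{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title[A direct convergence proof]{A direct convergence proof for the optimal Ricci curvature MCMC method on finite states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Lu constructed a Markov jump process on finite states whose $L^1$ convergence rate is at least one-half for every target distribution. We prove their theorem in a few lines, with the exact rate, by solving the forward equation. Their rate one-half for all $\phi$-divergences then follows from convexity alone. They also state a finer rate that depends on $\phi$. We show that it is false on three or more states, and we give a short proof of a corrected rate for all convex $C^2$ functions $\phi$ and all targets.
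\end{abstract}
\maketitle

\section{Introduction}
A Markov chain Monte Carlo (MCMC) method samples a target distribution by running a Markov process that converges to it. Its cost is governed by the speed of this convergence. One way to estimate the speed is through a lower bound on the entropic Ricci curvature of the process \cite{EM,Mi}.

Li and Lu \cite{LL} used this curvature to design a process. Let $I=\{1,\dots,n\}$ with $n\geq 2$, and let $\pi$ be a probability distribution on $I$ with positive entries. Their generator is
\begin{equation}\label{Q}
Q_{ij}=\begin{cases} c\pi_j, & j\neq i,\\ -c(1-\pi_i), & j=i,\end{cases}
\qquad\text{where}\quad c=\frac{1}{1-\min_{k\in I}\pi_k}>1.
\end{equation}
The law $p(t)$ of the process solves the Kolmogorov forward equation
\begin{equation}\label{master}
\frac{dp_i}{dt}=\sum_{j=1}^n\big[Q_{ji}p_j-Q_{ij}p_i\big].
\end{equation}
Their convergence analysis rests on Gamma calculus and on Hessian matrices in an optimal transport-type metric. {\em Can the convergence rates be obtained directly from equation \eqref{master}?}

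They can, because $p(t)$ moves along a straight line. The main theorem of Li and Lu \cite[Theorem 1]{LL} holds in the following sharper form.

\begin{theorem}\label{thm1}
For every initial distribution $p(0)$ and every $t\geq0$,
\begin{equation*}
\|p(t)-\pi\|_1=e^{-ct}\|p(0)-\pi\|_1\leq Ce^{-ct},
\qquad C=\sqrt{2\sum_{i=1}^np_i(0)\log\frac{p_i(0)}{\pi_i}}.
\end{equation*}
The rate satisfies
\begin{equation}\label{rates}
c\ \geq\ c\min_{i,j\in I}\Big(1-\frac12(\sqrt{\pi_i}-\sqrt{\pi_j})^2\Big)\ \geq\ \frac12.
\end{equation}
\end{theorem}

The middle term of \eqref{rates} is the rate given in \cite{LL}. It is derived there from a decay estimate for $\phi$-divergences, \cite[Theorem 2]{LL}, and its Kullback--Leibler (KL) case, \cite[Theorem 3(i)]{LL}. {\em We do not prove these two estimates with their stated constants, because they are false in general.} We give counterexamples to both. In their place, Theorem \ref{thm2} proves the asserted rate one-half for all $\phi$ and $n$, the full stated rate for $n=2$, and a corrected rate for all $n$.

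The closest earlier work is as follows. The closed form of $p(t)$ is standard. It is the classical case of the depolarizing semigroup \cite{MSW}, and Li and Lu note the rank-one structure of $Q$ in their last section. The convexity bound and the proof of Pinsker's inequality used below are also well known. For the KL divergence, Bobkov and Tetali \cite{BT} estimated the optimal rate, and M\"uller-Hermes, Stilck Fran\c{c}a and Wolf \cite{MSW} determined it; see Gu and Polyanskiy \cite{GP} for uniform targets. The failure of the KL rate in \cite{LL} can also be deduced from \cite{MSW,GP}.

For general $\phi$, we compare the first two derivatives of the divergence. This idea is due to Bakry and \'Emery \cite{BE}; see \cite{CDP} for Markov chains. The results of \cite{Co,JY,Pe} use it for many chains, under extra concavity or convexity hypotheses on two-variable functions built from $\phi'$. Our Lemma \ref{lem} treats only the generator \eqref{Q}, but needs no such hypothesis. To our knowledge it is new.

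The plan of the paper is the following. In section \ref{sec2}, we solve the forward equation and prove Theorem \ref{thm1}. Section \ref{sec3} states the results for $\phi$-divergences, with proofs in section \ref{proofs}. Section \ref{sec4} works out two and three states and locates the error in \cite{LL}.

\section{Explicit solution and $L^1$ convergence}\label{sec2}
This section contains the whole proof of Theorem \ref{thm1}.

\subsection{The forward equation}
The summand in \eqref{master} is antisymmetric in $i$ and $j$, so $\sum_ip_i(t)=1$ for all $t$. Hence
\begin{equation*}
\frac{dp_i}{dt}=c\sum_{j=1}^n(\pi_ip_j-\pi_jp_i)=-c(p_i-\pi_i),
\end{equation*}
and therefore
\begin{equation}\label{line}
p(t)-\pi=e^{-ct}\big(p(0)-\pi\big).
\end{equation}

\subsection{Divergences along a segment}
Let $\phi\colon(0,\infty)\to\mathbb{R}$ be convex with $\phi(1)=0$. Set $\phi(0)=\lim_{x\downarrow0}\phi(x)$, which may be $+\infty$. The $\phi$-divergence is
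\begin{equation*}
\D_\phi(p\|\pi)=\sum_{i=1}^n\pi_i\,\phi\Big(\frac{p_i}{\pi_i}\Big).
\end{equation*}
Put $h_i=p_i(0)/\pi_i-1$, so that $h_i\geq-1$ and $\sum_i\pi_ih_i=0$. By \eqref{line},
\begin{equation}\label{F}
\D_\phi(p(t)\|\pi)=F(e^{-ct}),\qquad\text{where}\quad F(s)=\sum_{i=1}^n\pi_i\,\phi(1+sh_i).
\end{equation}
The function $F$ is convex on $[0,1]$, with $F(0)=0$ and $F(s)\to F(1)$ as $s\uparrow1$.

We call $\phi$ {\em admissible} if, in addition, it is $C^2$ and $\phi'(1)=0$. This is the class considered in \cite{LL}. In this case $F$ is $C^2$ on $[0,1)$ and $F'(0)=0$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Taking norms in \eqref{line} gives the equality. The bound $\|p(0)-\pi\|_1\leq C$ is Pinsker's inequality. To verify it, take $\phi(x)=x\log x-x+1$. By Cauchy--Schwarz and $\sum_i\pi_i(1+sh_i)=1$,
\begin{equation*}
F''(s)=\sum_{i=1}^n\frac{\pi_ih_i^2}{1+sh_i}\geq\Big(\sum_{i=1}^n\pi_i|h_i|\Big)^2=\|p(0)-\pi\|_1^2.
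\end{equation*}
Integrating twice gives $C^2=2F(1)\geq\|p(0)-\pi\|_1^2$. Finally, \eqref{rates} holds because $c>1$ and $0\leq(\sqrt{\pi_i}-\sqrt{\pi_j})^2\leq1$.
\end{proof}

\section{Main results for $\phi$-divergences}\label{sec3}
With the normalization of \cite{LL}, we say that $\kappa$ is a {\em convergence rate} for $\phi$ if
\begin{equation}\label{decay}
\D_\phi(p(t)\|\pi)\leq e^{-2\kappa t}\,\D_\phi(p(0)\|\pi)
\end{equation}
for all initial distributions $p(0)$ and all $t\geq0$. The finer rates involve a two-point constant.

\begin{definition}[\cite{LL}]\label{def}
For admissible $\phi$, let
\begin{equation*}
\xi_\phi(\pi_i,\pi_j)=\inf_{x,y}\ \big(\pi_j\phi''(x)+\pi_i\phi''(y)\big)\frac{x-y}{\phi'(x)-\phi'(y)}\ \geq0,
\end{equation*}
where $0<x\leq1/\pi_i$, $0<y\leq1/\pi_j$ and $\phi'(x)\neq\phi'(y)$.
\end{definition}

Apart from the range of $x$ and $y$, this is the function $\Theta$ of J\"ungel and Yue \cite[Theorem 5]{JY}. Allowing the endpoint $0$ or the diagonal $x=y$ can only lower the infimum, so the next theorem covers those conventions too. We write
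\begin{equation*}
\xi=\min_{i\neq j}\xi_\phi(\pi_i,\pi_j).
\end{equation*}
If all these infima are over the empty set, then $\D_\phi(\cdot\|\pi)$ is identically zero. We exclude this trivial case, so that $\xi<\infty$.

\begin{theorem}\label{thm2}
Let $\phi$ be convex with $\phi(1)=0$.
\begin{itemize}
\item[(i)] The number $c/2>1/2$ is a convergence rate for $\phi$.
\item[(ii)] If $\phi$ is admissible, then so is
\begin{equation}\label{kappa}
\kappa=\frac c2(1+\xi)=c\,\min_{i\neq j}\Big(\frac12+\frac12\xi_\phi(\pi_i,\pi_j)\Big);
\end{equation}
that is, \eqref{decay} holds with this $\kappa$.
\end{itemize}
\end{theorem}

The rate stated in \cite[Theorem 2]{LL} is
\begin{equation}\label{kLL}
\kappa_{\mathrm{LL}}=c\,\min_{i,j\in I}\Big(1-\frac12(\pi_i+\pi_j)+\frac12\xi_\phi(\pi_i,\pi_j)\Big).
\end{equation}
Thus, for $i\neq j$, the correction replaces $\pi_i+\pi_j$ by $1$. This changes nothing when $n=2$. For larger $n$ a correction is necessary, and the constant term $1/2$ in \eqref{kappa} is best possible.

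\begin{proposition}\label{sharp}
For each target $\pi$, no number larger than $c/2$ is a convergence rate for all admissible $\phi$. Consequently, if $\max_k\pi_k<1/2$, there is an admissible $\phi$ for which $\kappa_{\mathrm{LL}}$ is not a convergence rate. If the minimum in \eqref{kLL} is read as being over $i\neq j$, the same holds for every target with $n\geq3$.
\end{proposition}

We next specialize to the alpha-divergences, given by the admissible functions with $\phi''(x)=x^{\alpha-2}$. In this parametrization, $\alpha=0,1,2$ give the reverse KL, KL and $\chi^2$ divergences.

\begin{corollary}\label{alpha}
For $\alpha\in[0,2]$, the alpha-divergence has the convergence rate
\begin{equation*}
c\,\Big(\frac12+\min_{i\neq j}\sqrt{\pi_i\pi_j}\Big).
\end{equation*}
\end{corollary}

\begin{example}\label{chi}
For $\phi(x)=\frac12(x-1)^2$, formula \eqref{F} gives $F(s)=s^2F(1)$. So \eqref{decay} is an equality with $\kappa=c$. This confirms the $\chi^2$ rate of \cite[Example 1]{LL} for all $n$.
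\end{example}

\subsection{Proof}\label{proofs}
Only Theorem \ref{thm2}(ii) needs a lemma. To prove it, we sample one state where the density is above $1$ and one where it is below $1$. This splitting of a mean-zero law is classical, and appears for instance in the Skorokhod embedding.

We also use the Chebyshev--Harris inequality \cite{Ha}. Let $X,Y$ be independent real random variables with finitely many values, and let $f,g$ be nondecreasing in each of $X$ and $Y$. Then
\begin{equation}\label{harris}
\E[fg]\geq\E f\;\E g.
\end{equation}
For one variable, this is $\E[(f(X)-f(X'))(g(X)-g(X'))]\geq0$, with $X'$ an independent copy of $X$. For two variables, apply that case in $X$ with $Y$ fixed, and then in $Y$ to the conditional means.

\begin{lemma}\label{lem}
Let $\phi$ be admissible. If $v_k>-1$ for all $k$ and $\sum_k\pi_kv_k=0$, then
\begin{equation}\label{key}
\sum_{k=1}^n\pi_kv_k^2\,\phi''(1+v_k)\ \geq\ \xi\sum_{k=1}^n\pi_kv_k\,\phi'(1+v_k).
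\end{equation}
\end{lemma}

\begin{proof}
Assume $v\neq0$, and let $m=\sum_{v_k>0}\pi_kv_k=\sum_{v_k<0}\pi_k|v_k|$. Choose $i$ from $\{k:v_k>0\}$ and, independently, $j$ from $\{k:v_k<0\}$, giving the state $k$ probability $\pi_k|v_k|/m$. Put $X=v_i$, $Y=-v_j$, and
\begin{gather*}
A=\phi'(1+X)-\phi'(1-Y)\geq0,\qquad B=X\phi''(1+X)+Y\phi''(1-Y),\\
W=\frac mX+\frac mY.
\end{gather*}
After division by $m$, inequality \eqref{key} reads $\E B\geq\xi\,\E A$. Also, $\E W=\sum_{v_k\neq0}\pi_k\leq1$.

Since $\sum_k\pi_k(1+v_k)=1$, we have $0<1+v_k\leq1/\pi_k$. So Definition \ref{def}, followed by $\pi_j\leq m/Y$ and $\pi_i\leq m/X$, gives
\begin{equation*}
\xi A\leq(X+Y)\big(\pi_j\phi''(1+X)+\pi_i\phi''(1-Y)\big)\leq WB.
\end{equation*}
(The first inequality is trivial if $A=0$.) Both $A$ and $1/W$ are nondecreasing in $X$ and in $Y$. By \eqref{harris} and Jensen's inequality,
\begin{equation*}
\E B\ \geq\ \xi\,\E\frac AW\ \geq\ \xi\,\E A\;\E\frac1W\ \geq\ \xi\,\frac{\E A}{\E W}\ \geq\ \xi\,\E A.\qedhere
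\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) Convexity and $F(0)=0$ give $F(s)\leq sF(1)$. Take $s=e^{-ct}$.

(ii) For $0<s<1$, Lemma \ref{lem} with $v=sh$ gives $sF''(s)\geq\xi F'(s)$. Integrating from $0$ to $s$, we get
\begin{equation*}
sF'(s)-F(s)\geq\xi F(s).
\end{equation*}
So $s^{-1-\xi}F(s)$ is nondecreasing, and $F(s)\leq s^{1+\xi}F(1)$. Again take $s=e^{-ct}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
For $\varepsilon>0$, the function
\begin{equation*}
\phi_\varepsilon(x)=\sqrt{(x-1)^2+\varepsilon^2}-\varepsilon
\end{equation*}
is admissible, and $\D_{\phi_\varepsilon}(p\|\pi)\to\|p-\pi\|_1$ as $\varepsilon\to0$. Suppose that $\kappa$ is a convergence rate for every $\phi_\varepsilon$. Fix $p(0)\neq\pi$ and $t>0$, and let $\varepsilon\to0$ in \eqref{decay}. The equality in Theorem \ref{thm1} gives $e^{-ct}\leq e^{-2\kappa t}$, so $\kappa\leq c/2$.

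Since $\xi_\phi\geq0$, we have $\kappa_{\mathrm{LL}}\geq c\big(1-\frac12\max(\pi_i+\pi_j)\big)$, where the maximum is over the pairs used in \eqref{kLL}. This lower bound does not depend on $\phi$, and it exceeds $c/2$ in both cases of the statement. Hence it fails to be a convergence rate for some $\phi_\varepsilon$, and so does $\kappa_{\mathrm{LL}}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{alpha}]
By Theorem \ref{thm2}(ii), it suffices to show $\xi_\phi(\pi_i,\pi_j)\geq2\sqrt{\pi_i\pi_j}$. This bound is in \cite[Proposition 1]{LL}, and we condense the argument given there. Write $x=ge^z$ and $y=ge^{-z}$, with $g>0$ and $z\neq0$. Since $|\alpha-1|\leq1$,
\begin{equation*}
\frac{\phi'(x)-\phi'(y)}{x-y}=g^{\alpha-2}\,\frac{\int_0^z\cosh((\alpha-1)r)\,dr}{\int_0^z\cosh r\,dr}\leq g^{\alpha-2}.
\end{equation*}
The arithmetic--geometric mean inequality gives $\pi_jx^{\alpha-2}+\pi_iy^{\alpha-2}\geq2\sqrt{\pi_i\pi_j}\,g^{\alpha-2}$. Dividing proves the bound.
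\end{proof}

\section{Examples}\label{sec4}
We compare the rates \eqref{kappa} and \eqref{kLL} on the two smallest state spaces.

\begin{example}[Two states]
Here $\pi_1+\pi_2=1$, so the rate \eqref{kappa} is at least $\kappa_{\mathrm{LL}}$. Thus \cite[Theorem 2]{LL} holds as stated. In the proof of Lemma \ref{lem} nothing is random and $W=1$, so the lemma follows at once from Definition \ref{def}. For the $\chi^2$ divergence we have $\xi=1$, and \eqref{kappa} is the exact rate $c$ of Example \ref{chi}. Hence the coefficient of $\xi$ in Theorem \ref{thm2} cannot be replaced by a larger absolute constant.
\end{example}

\begin{example}[Three states]
Let $\pi=(\frac13,\frac13,\frac13)$, and consider the KL divergence. Theorems 2 and 3(i) of \cite{LL} assert the rate $c=\frac32$, which means $F(s)\leq s^2F(1)$ for $0<s\leq1$. Take $p(0)=(\frac23,\frac16,\frac16)$, so that $h=(1,-\frac12,-\frac12)$. Then
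\begin{equation*}
F(1)=\frac{\log2}{3}=0.231\ldots,\qquad
\lim_{s\to0}\frac{F(s)}{s^2}=\frac12\sum_{i=1}^3\pi_ih_i^2=\frac14.
\end{equation*}
So the asserted inequality fails for all large $t$. Corollary \ref{alpha} gives the valid rate $\frac54$.
\end{example}

\begin{remark}
The discrepancy comes from the second equality in the computation of $a_{ij}$ in the proof of \cite[Theorem 2]{LL}. In the notation used there, that step omits
\begin{equation*}
\frac12\sum_{k\neq i,j}\Big(\frac{\partial\theta_{ij}}{\partial p_i}\eta_{ki}-\frac{\partial\theta_{ij}}{\partial p_j}\eta_{jk}\Big).
\end{equation*}
This sum vanishes when $n=2$, when $p=\pi$, and when $\phi$ is quadratic, but not in general.
\end{remark}

\section{Discussions}
The $L^1$ conclusions of \cite{LL}, namely Theorems 1 and 3(ii) there, are unaffected by the error. They follow from \eqref{line}, with the larger and exact rate $c$. The same formula explains the constant one-half. The $L^1$ distance is a limit of admissible $\phi$-divergences, and by convexity no $\phi$-divergence decays more slowly.

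The rate \eqref{kappa} applies to every admissible $\phi$, but it need not be optimal for a given one. For $n\geq3$, Example \ref{chi} is better for the $\chi^2$ divergence. For the KL divergence, \cite[Example 3.10]{BT} gives the better rate $c\big(\frac12+\sqrt{\pi_*(1-\pi_*)}\big)$, where $\pi_*=\min_k\pi_k$. Finally, our results concern convergence rates only. We neither use nor claim a lower bound on the Ricci curvature itself.

\end{document}
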